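# The Exact Step-Size Bound for the Plubtieng–Sriprad Scheme in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine how long the forward steps may be in the scheme of Plubtieng and Sriprad, which seeks a zero of a maximal monotone operator that also solves a variational inequality for an $\alpha$-inverse-strongly-monotone operator. Let $E$ be a smooth, 2-uniformly convex Banach space of dimension at least two, let $\mu$ be its convexity constant, and let $\beta\in[0,1)$ be the averaging weight. The generalized projections of the iterates onto the solution set converge for all solvable problems and all step sequences in $(0,b]$ if and only if $b\le 2\mu\alpha(1+2\beta)/(1+\beta)$. For every larger $b$, and in every such space, we construct a convex minimization problem with a periodic orbit. The same inequality characterizes weak convergence of the iterates when $E$ is uniformly smooth, its duality mapping is weakly sequentially continuous, $\beta>0$, and the step sizes and resolvent parameters stay away from zero. In Hilbert spaces, under the same conditions on the parameters, the exact bound for a constant step is the larger number $2\alpha(1+\beta)$. Thus shortening some of the steps can destroy convergence.

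## 1. Introduction

Let $E$ be a real reflexive, strictly convex and smooth Banach space with duality mapping $J$. Let $T\subset E\times E^*$ be maximal monotone, with resolvents $J_r=(J+rT)^{-1}J$. Extending the proximal point algorithm [1], Kamimura et al. [2] approximated zeros of $T$ by

$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J(J_{r_n}x_n)\big).\tag{1.1}$$

Now let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$ be *$\alpha$-inverse-strongly-monotone*, which means that $\alpha>0$ and $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Write $VI(C,A)$ for the set of $u\in C$ with $\langle y-u,Au\rangle\ge0$ for all $y\in C$. Iiduka and Takahashi [3] approximated points of this set by

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\tag{1.2}$$

where $\Pi_C$ is the generalized projection.

To find a point of $F:=VI(C,A)\cap T^{-1}0$, Plubtieng and Sriprad [4] combined the two methods: $x_1\in C$ and

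$$\begin{aligned}y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad w_n=J_{r_n}y_n,\\ x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jw_n\big).\end{aligned}\tag{1.3}$$

They assumed that $E$ is 2-uniformly convex, that $D(T)\subset C$, that $F\neq\emptyset$, and that

$$\|Ay\|\le\|Ay-Au\|\quad(y\in C,\ u\in F).\tag{1.4}$$

Their steps satisfy $0<a\le\lambda_n\le b<c^2\alpha/2$, where $c$ is a constant with $\|x-y\|\le(2/c^2)\|Jx-Jy\|$ on $E$. They proved that $\{\Pi_Fx_n\}$ converges strongly [4, Theorem 3.1]. Under further assumptions on the space and the parameters, they proved that $\{x_n\}$ converges weakly to the same limit [4, Theorem 3.3].

Later work suggests that longer steps are possible. Let $\mu$ be the convexity constant of $E$ defined in (2.3); we shall see that $c^2/2\le\mu$. Put

$$\Lambda(\beta)=\frac{2(1+2\beta)}{1+\beta},\qquad\Lambda_0(\beta)=2(1+\beta)\qquad(0\le\beta\le1).\tag{1.5}$$

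For the unrelaxed Bregman forward-backward method, Bùi and Combettes [5, Proposition 2.1(vi)] allow any upper bound below $2\mu\alpha$ and do not need (1.4). In Hilbert spaces, where $\mu=1$, the forward-backward method averaged with weight $\beta$ admits steps below $\Lambda_0(\beta)\alpha$; see Giselsson [6] and Bartz et al. [7]. For the three mappings composed in (1.3), the composition rule [7, Theorem 2.7] gives the Hilbert space bound $\Lambda(\beta)\alpha$. Huang et al. [8] showed that the rule for two averaged mappings is tight. These Hilbert space arguments rest on nonexpansive mappings and plane rotations. They also do not decide whether $\Lambda$ is sharp for (1.3), in which one factor is a projection onto a set containing both $D(T)$ and the iterates.

In this paper we find the exact bound for (1.3) in each individual space. The main result is Theorem 3.3. It states that if $\dim E\ge2$, $\alpha_n\equiv\beta<1$ and $b>\Lambda(\beta)\mu\alpha$, then both conclusions of [4] fail for some problem satisfying (1.4) and some steps in an interval $[a,b]$ with $a>0$. The orbit is periodic, and $A$ and $T$ can be chosen as a gradient and a subdifferential. Theorems 3.1 and 3.2 are the matching convergence results, and they do not use (1.4). Finally, Theorem 3.6 shows that in a Hilbert space, with $0<\beta<1$, a constant step may be as long as $\Lambda_0(\beta)\alpha$. This exceeds the bound given by [7], and it shows that the variation of the steps in Theorem 3.3 cannot be avoided. We do not determine the bound for constant steps outside Hilbert spaces. Section 4 treats convex minimization, common zeros and the complementarity problem.

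## 2. Preliminaries

Throughout, $E$ is real, reflexive, strictly convex and smooth. Then $J$ is a homogeneous, strictly monotone bijection of $E$ onto $E^*$. The mappings $2J$ and $2J^{-1}$ are the Gâteaux derivatives of the squared norms of $E$ and $E^*$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets (see [9]).

Following Alber [10], put

$$V(x,x^*)=\|x\|^2-2\langle x,x^*\rangle+\|x^*\|^2,\qquad\phi(x,y)=V(x,Jy).$$

Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and expansion gives

$$\phi(z,y)=\phi(z,x)-\phi(y,x)-2\langle y-z,Jx-Jy\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. The normal cone of $C$ at $y$ is denoted by $N_C(y)$.

**Lemma 2.1** (see [10]). *One has $y=\Pi_Cx$ if and only if $y\in C$ and $Jx-Jy\in N_C(y)$. In that case $\phi(z,y)\le\phi(z,x)-\phi(y,x)$ for all $z\in C$.*

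**Lemma 2.2** (see [11, 12]).

1. *If $T$ is maximal monotone and $r>0$, then $J+rT$ is surjective and $J_r$ is single-valued.*
2. *The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*
3. *If $A:C\to E^*$ is monotone and continuous, then $A+N_C$ is maximal monotone, and its set of zeros is $VI(C,A)$.*
4. *The subdifferential of a proper lower semicontinuous convex function is maximal monotone.*

By part 1, the range condition imposed in [4] always holds. By (2.1) and monotonicity,

$$\phi(z,J_ry)\le\phi(z,y)-\phi(J_ry,y)\qquad(z\in T^{-1}0).\tag{2.2}$$

We define the *convexity constant* of $E$ by

$$\mu=\inf_{x\ne y}\frac{\phi(x,y)}{\|x-y\|^2}\in[0,1].\tag{2.3}$$

It is the largest $m$ for which $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2m\|y\|^2$ holds on $E$. Indeed, adding $\phi(x+y,x)$ and $\phi(x-y,x)$ gives this inequality with $m=\mu$. Conversely, the inequality gives $\phi(x+y,x)\ge2\phi(x+y/2,x)+m\|y\|^2/2$, so that $\mu\ge(\mu+m)/2$.

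Consequently $\mu>0$ exactly when $E$ is 2-uniformly convex. For an $L^p$ space of dimension at least two, $\mu=p-1$ if $1<p\le2$, and $\mu=0$ if $2<p<\infty$ (see [13, 14]).

The next lemma is the usual duality between strong convexity and smoothness. We include the proof because the exact constant matters.

**Lemma 2.3.** *One has $\mu\|x-y\|\le\|Jx-Jy\|$ for all $x,y\in E$, and*

$$\mu=\inf_{x\ne y}\frac{\|Jx-Jy\|^2}{\langle x-y,Jx-Jy\rangle}.\tag{2.4}$$

*In particular, the constant $c$ of [4] satisfies $c^2/2\le\mu$.*

*Proof.* Since $2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x)\ge2\mu\|x-y\|^2$, the first assertion holds. It shows that the infimum $m$ in (2.4) is at least $\mu$.

Suppose $m>0$. For $\eta\in E^*$ and $t>0$ we have $\langle J^{-1}(Jy+t\eta)-y,\eta\rangle\le t\|\eta\|^2/m$. Integration over $[0,1]$ gives $\|Jy+\eta\|^2\le\|y\|^2+2\langle y,\eta\rangle+\|\eta\|^2/m$. Therefore

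$$0\le V(x,Jy+\eta)\le\phi(x,y)-2\langle x-y,\eta\rangle+\|\eta\|^2/m.$$

Taking $\eta=mJ(x-y)$, we obtain $\phi(x,y)\ge m\|x-y\|^2$. Hence $m\le\mu$. □

**Lemma 2.4.** *Let $\mu>0$ and $\delta>0$. There are $\bar x\in E$ and $\eta\in E^*$ with $\|\eta\|^2=\mu$ such that*

$$h(t)=\big\langle J^{-1}(J\bar x+t\eta)-\bar x,\eta\big\rangle\tag{2.5}$$

*is strictly increasing and 1-Lipschitz on $\mathbb R$, and $t-\delta\le h(t)\le t$ on $[0,1]$.*

*Proof.* By (2.4), there are $\bar x\ne y$ such that $\eta=Jy-J\bar x$ satisfies $\mu\langle y-\bar x,\eta\rangle\ge(1-\delta)\|\eta\|^2$. After scaling both points we may assume $\|\eta\|^2=\mu$. Then $h(0)=0$ and $h(1)\ge1-\delta$. The function $h$ is strictly increasing because $J^{-1}$ is strictly monotone, and it is 1-Lipschitz by Lemma 2.3. The bounds on $[0,1]$ follow. □

**Lemma 2.5.** *Let $\beta\in[0,1]$ and $Ju=\beta Jx+(1-\beta)Jw$. Then, for all $z\in E$,*

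$$\phi(z,u)\le\beta\phi(z,x)+(1-\beta)\phi(z,w)-\mu\beta(1-\beta)\|x-w\|^2.$$

*Proof.* The quantity $\beta\phi(z,x)+(1-\beta)\phi(z,w)-\phi(z,u)$ does not depend on $z$. At $z=u$ it is at least $\mu\big(\beta\|u-x\|^2+(1-\beta)\|u-w\|^2\big)$. Now use $\beta s^2+(1-\beta)t^2\ge\beta(1-\beta)(s+t)^2$ and the triangle inequality. □

**Lemma 2.6.** *Let $I\subset\mathbb R$ be a nonempty closed interval, and let $\eta\in E^*$ and $K>0$ satisfy $K\alpha\|\eta\|^2\le1$. Then the convex function $f(x)=\frac K2\operatorname{dist}(\langle x,\eta\rangle,I)^2$ has an $\alpha$-inverse-strongly-monotone gradient on $E$.*

*Proof.* We have $\nabla f(x)=K\chi(\langle x,\eta\rangle)\eta$, where $\chi(t)=t-P_It$ and $P_I$ is the nearest point mapping. Since $\chi$ is nondecreasing and 1-Lipschitz, $(t-s)(\chi(t)-\chi(s))\ge(\chi(t)-\chi(s))^2$. The assertion follows. □

## 3. Main Results

Fix $\alpha>0$. We call $(C,A,T)$ *admissible* if $C$ is closed and convex, $A:C\to E^*$ is $\alpha$-inverse-strongly-monotone, $T$ is maximal monotone with $D(T)\subset C$, and $F=VI(C,A)\cap T^{-1}0$ is nonempty. By Lemma 2.2, $F$ is closed and convex. We begin with the two convergence theorems.

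**Theorem 3.1.** *Let $E$ be smooth and 2-uniformly convex, and let $(C,A,T)$ be admissible. Let $\{x_n\}$ be generated by (1.3) with $\alpha_n\in[0,1]$, $r_n>0$ and $0<\lambda_n\le b_n$, where either*

(a) *$b_n=\Lambda(\alpha_n)\mu\alpha$ for all $n$, or*

(b) *$C=E$ and $b_n=\Lambda_0(\alpha_n)\mu\alpha$ for all $n$.*

*Then $\{\phi(z,x_n)\}$ is nonincreasing for each $z\in F$. Moreover, $\{\Pi_Fx_n\}$ converges strongly to the unique minimizer $v$ of $z\mapsto\lim_n\phi(z,x_n)$ on $F$.*

*Proof.* Fix $z\in F$. Let $\bar y_n=y_n$ in case (a) and $\bar y_n=w_n$ in case (b). Put $d_n=x_n-\bar y_n$, $p_n=Ax_n-Az$, and

$$\sigma_n=\langle x_n-z,p_n\rangle-\alpha\|p_n\|^2,\qquad\tau_n=\langle\bar y_n-z,Jx_n-J\bar y_n-\lambda_np_n\rangle.$$

Clearly $\sigma_n\ge0$. In case (a), Lemma 2.1 and $z\in VI(C,A)$ give

$$\tau_n=\langle y_n-z,Jx_n-\lambda_nAx_n-Jy_n\rangle+\lambda_n\langle y_n-z,Az\rangle\ge0.$$

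In case (b) we have $Az=0$, and so $\tau_n=\langle w_n-z,Jy_n-Jw_n\rangle\ge0$. In both cases,

$$\langle\bar y_n-z,p_n\rangle=\sigma_n+\frac1{4\alpha}V(d_n,2\alpha p_n)-\frac1{4\alpha}\|d_n\|^2.\tag{3.1}$$

Together with (2.1), this yields

$$\phi(z,\bar y_n)=\phi(z,x_n)+\Big(\frac{\lambda_n}{2\alpha}-\mu\Big)\|d_n\|^2-R_n,\tag{3.2}$$

where

$$R_n=\big(\phi(\bar y_n,x_n)-\mu\|d_n\|^2\big)+2\tau_n+2\lambda_n\sigma_n+\frac{\lambda_n}{2\alpha}V(d_n,2\alpha p_n)\tag{3.3}$$

is a sum of four nonnegative terms. By Lemmas 2.1 and 2.5,

$$\phi(z,x_{n+1})\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\big(\phi(z,w_n)-\mu\alpha_n\|x_n-w_n\|^2\big).\tag{3.4}$$

In case (a), (2.2) gives $\phi(z,w_n)\le\phi(z,y_n)-\mu\|y_n-w_n\|^2$. With $\chi_n=\|y_n-w_n\|-\alpha_n\|x_n-w_n\|$, we also have

$$\begin{aligned}\|y_n-w_n\|^2+\alpha_n\|x_n-w_n\|^2&=\frac{\alpha_n(\|y_n-w_n\|+\|x_n-w_n\|)^2+\chi_n^2}{1+\alpha_n}\\&\ge\frac{\alpha_n}{1+\alpha_n}\|d_n\|^2+\frac{\chi_n^2}2.\end{aligned}$$

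In case (b), put $\chi_n=0$. In either case (3.2) and (3.4) now give

$$\phi(z,x_{n+1})\le\phi(z,x_n)-(1-\alpha_n)\Big(R_n+\frac{b_n-\lambda_n}{2\alpha}\|d_n\|^2+\frac\mu2\chi_n^2\Big).\tag{3.5}$$

This proves the first assertion, and it shows that $\{x_n\}$ is bounded.

Let $u_n=\Pi_Fx_n$. For $k\ge n$, Lemma 2.1 and (3.5) give

$$\mu\|u_n-u_k\|^2\le\phi(u_n,x_k)-\phi(u_k,x_k)\le\phi(u_n,x_n)-\phi(u_k,x_k).$$

Thus $\{\phi(u_n,x_n)\}$ is nonincreasing, and $\{u_n\}$ is a Cauchy sequence with a limit $v\in F$. For $z\in F$ we have $\phi(z,x_n)\ge\phi(u_n,x_n)+\mu\|z-u_n\|^2$. Since $\phi(u_n,x_n)-\phi(v,x_n)\to0$, it follows that $\lim_n\phi(z,x_n)\ge\lim_n\phi(v,x_n)+\mu\|z-v\|^2$. □

In the next theorem the equality $\lambda_n=b_n$ is permitted.

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, let $E$ be uniformly smooth and let $J$ be weakly sequentially continuous. Suppose that $\inf_n\lambda_n>0$, $\limsup_n\alpha_n<1$ and $\liminf_nr_n>0$, and that $(0,2\mu\alpha)$ is not a cluster point of $\{(\alpha_n,\lambda_n)\}$. Then $\{x_n\}$ converges weakly to $v=\lim_n\Pi_Fx_n$.*

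*Proof.* We keep the preceding notation. Since $A$ is Lipschitz continuous, Lemma 2.1 and (2.2) show that $\{p_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded. By (3.5),

$$R_n\to0,\qquad\chi_n\to0,\qquad(b_n-\lambda_n)\|d_n\|^2\to0.\tag{3.6}$$

In particular $\sigma_n$, $\tau_n$ and $V(d_n,2\alpha p_n)$ tend to zero. By (2.3), $d_n-J^{-1}(2\alpha p_n)\to0$, and uniform smoothness gives

$$Jd_n-2\alpha p_n\to0.\tag{3.7}$$

The functions $G_n(u)=\phi(u,x_n)-\mu\|u-x_n\|^2$ are nonnegative on $E$, and $G_n(\bar y_n)\to0$. Their gradients $2\big(Ju-Jx_n-\mu J(u-x_n)\big)$ are uniformly continuous on bounded sets, uniformly in $n$. Hence $\nabla G_n(\bar y_n)\to0$. Otherwise, along a subsequence, a move of fixed small length from $\bar y_n$ would lower $G_n$ by a fixed amount and make it negative. Thus $Jx_n-J\bar y_n-\mu Jd_n\to0$. By (3.7) and (3.1),

$$\tau_n=(2\mu\alpha-\lambda_n)\langle\bar y_n-z,p_n\rangle+o(1)=\frac{\lambda_n-2\mu\alpha}{4\alpha}\|d_n\|^2+o(1).$$

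Therefore $(\lambda_n-2\mu\alpha)\|d_n\|^2\to0$. Since $b_n-2\mu\alpha\ge\mu\alpha\,\alpha_n$, we deduce from (3.6) that

$$\big(\alpha_n+|\lambda_n-2\mu\alpha|\big)\|d_n\|^2\to0.$$

The first factor is eventually bounded away from zero, so $d_n\to0$. By (3.7), $p_n\to0$ as well.

In case (a) we have $x_n-y_n\to0$, and then $\chi_n\to0$ gives $(1-\alpha_n)\|y_n-w_n\|\to0$. In case (b) we have $x_n-w_n\to0$ and $Jx_n-Jy_n=\lambda_np_n\to0$. So in both cases $x_n-y_n\to0$ and $y_n-w_n\to0$.

We finish as in [4]. We have

$$\frac{Jy_n-Jw_n}{r_n}\in Tw_n,\qquad Ay_n-Ax_n+\frac{Jx_n-Jy_n}{\lambda_n}\in(A+N_C)y_n,$$

and both left-hand sides tend to zero in norm. If $x_{n_i}\rightharpoonup u$, maximal monotonicity therefore gives $u\in F$. By Lemma 2.1, $\langle u-u_{n_i},Jx_{n_i}-Ju_{n_i}\rangle\le0$. In the limit, $\langle u-v,Ju-Jv\rangle\le0$, so $u=v$. □

The point $(0,2\mu\alpha)$ has to be excluded. In a Hilbert space, the choices $C=E$, $A=I/\alpha$, $T=0$, $\alpha_n=0$ and $\lambda_n=2\alpha$ give $x_{n+1}=-x_n$.

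We now show that neither bound in Theorem 3.1 can be raised in any space of dimension at least two. By a *$(\beta,b)$-orbit* of an admissible triple we mean a sequence generated by (1.3) with

$$\alpha_n\equiv\beta,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n\le b,\qquad\inf_nr_n>0.$$

**Theorem 3.3.** *Let $E$ be reflexive, strictly convex and smooth, with $\dim E\ge2$. Let $\beta\in[0,1)$ and $b>\Lambda(\beta)\mu\alpha$. Then there are an admissible triple $(C,A,T)$ and a $(\beta,b)$-orbit $\{x_n\}$ with the following properties.*

1. *$C$ is a closed half-space or $E$. The operator $A$ is the gradient of a convex function on $E$, is $\alpha$-inverse-strongly-monotone on all of $E$, and vanishes on $F$. In particular, (1.4) holds.*
2. *$T=\partial g$ for a lower semicontinuous convex function $g$ with domain $C$.*
3. *The sequences $\{\lambda_n\}$, $\{r_n\}$ and $\{x_n\}$ are periodic, and $\{\lambda_n\}$ takes at most two values.*
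4. *No $x_n$ belongs to $F$, and $\Pi_Fx_1\ne\Pi_Fx_2$.*

*Thus neither $\{x_n\}$ nor $\{\Pi_Fx_n\}$ converges weakly. Property 2 may be replaced by the requirement $r_n\equiv1$. If $b>\Lambda_0(\beta)\mu\alpha$, then $C=E$ can be taken in either version.*

We first prescribe a cycle and then fit the operators to it, as Goujaud et al. [15] do for Euclidean first-order methods. Our cycle consists of one long step and many short ones. Its image under $J$ lies close to the line given by Lemma 2.4, and the solution set is placed far away in a second direction. The inductive choice of the $r_n$ in Step 4 follows Afriat's construction of utility functions [16].

*Proof.* Put $\theta=1-\beta$.

Suppose first that $\mu=0$. By (2.4), there are $x_1\ne x_2$ such that $\eta=Jx_1-Jx_2$ and $\rho=\alpha\|\eta\|^2/(\theta b)$ satisfy $\langle x_1-x_2,\eta\rangle>2\rho$. Let $A=\nabla f$ be given by Lemma 2.6 with

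$$K=\frac1{\alpha\|\eta\|^2},\qquad I=\big[\langle x_2,\eta\rangle+\rho,\ \langle x_1,\eta\rangle-\rho\big].$$

Take $C=E$, $T=0$, $\lambda_n=b$ and $r_n=1$. Then (1.3) reads $Jx_{n+1}=Jx_n-\theta bAx_n$. Since $\theta bAx_1=\eta=-\theta bAx_2$, the orbit alternates between $x_1$ and $x_2$. These points lie on opposite sides of the slab $F=\{x:\langle x,\eta\rangle\in I\}$. By convexity of $\phi(\cdot,x_i)$, their generalized projections lie on opposite faces. This settles the case $\mu=0$.

From now on, $\mu>0$. We choose numbers $\gamma,\nu,\omega$ according to two cases.

*Case I: $b\le\Lambda_0(\beta)\mu\alpha$.* Here $\beta>0$, because $\Lambda(0)=\Lambda_0(0)$. Choose $\gamma$ with $\Lambda(\beta)<2\gamma<b/(\mu\alpha)$, and put $\nu=\gamma-1$ and $\omega=1/(1+\beta)$.

*Case II: $b>\Lambda_0(\beta)\mu\alpha$.* Choose $\gamma$ with $\Lambda_0(\beta)<2\gamma<b/(\mu\alpha)$, and put $\nu=0$ and $\omega=1$.

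In both cases $\nu\ge0$ and $\rho_1:=\gamma-\nu-\omega>0$.

*Step 1. Choice of a line in $E^*$.* For a continuous function $h$ on $[0,1]$, let

$$\Gamma(h)=-\frac\gamma2+\nu h(1)+\rho_1h(\omega)+\frac1\theta\int_0^{\theta\omega}h(t)\,dt.\tag{3.8}$$

For $h(t)=t$, its values in Cases I and II are, respectively,

$$\frac\gamma2-1+\frac1{2(1+\beta)}=\frac{2\gamma-\Lambda(\beta)}4,\qquad\frac\gamma2-1+\frac\theta2=\frac{2\gamma-\Lambda_0(\beta)}4.$$

In each case the value is positive. By Lemma 2.4 we can therefore fix $\bar x$ and $\eta$ so that the function $h$ in (2.5) satisfies $\Gamma(h)>0$ and $h(1)>3/4$.

*Step 2. A closed polygon in $\mathbb R^2$.* For a large integer $N$, let $\rho_2,\dots,\rho_N$ be the positive numbers with sum $\omega$ such that $\rho_k$ is proportional to $2N-k$. Put

$$t_k=\theta(\rho_k+\dots+\rho_N),\quad\omega_k=t_k-\rho_k\quad(2\le k\le N),\qquad t_{N+1}=0,\quad\omega_1=\omega.$$

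We have $\rho_2\le2\omega/(N-1)$ and $\omega_1-\omega_2=\beta\omega+\rho_2$. For $2\le k<N$ we have $\rho_{k+1}/\rho_k\ge1-1/N$ and $\omega_k-\omega_{k+1}=\rho_{k+1}-\beta\rho_k$. Hence, for large $N$,

$$\rho_1>\rho_2>\dots>\rho_N>0,\qquad\omega_1>\omega_2>\dots>\omega_N.\tag{3.9}$$

Define $\kappa$ by

$$(\gamma-\nu)\kappa=-\frac\gamma2+\nu h(1)+\sum_{k=1}^N\rho_kh(\omega_k).\tag{3.10}$$

The terms with $k\ge2$ add up to $\theta^{-1}\sum_{k=2}^N(t_k-t_{k+1})h(t_k-\rho_k)$. Since $h$ is Lipschitz continuous and $t_2=\theta\omega$, the right-hand side of (3.10) tends to $\Gamma(h)$ as $N\to\infty$. Fix $N$ so that (3.9) holds and $\kappa>0$.

In $\mathbb R^2$, with scalar product denoted by a dot, put

$$e=(-1,\tfrac12),\qquad e'=(1,-h(1)),\qquad s_k=\rho_k\big(1,\ \kappa-h(\omega_k)\big).$$

Since $\rho_1+\dots+\rho_N=\gamma-\nu$, equation (3.10) gives

$$\gamma e+\nu e'+s_1+\dots+s_N=0.\tag{3.11}$$

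Let $\xi_1=\xi_{N+1}=0$ and $\pi_1=s_2+\dots+s_N$. For $2\le k\le N$, let $\xi_k=\theta(s_k+\dots+s_N)$ and $\pi_k=\xi_k-s_k$. Then

$$\xi_{k+1}=\beta\xi_k+\theta\pi_k\qquad(1\le k\le N).\tag{3.12}$$

The first coordinate of $\pi_k$ is $\omega_k$. For $k\ge2$, the first coordinate of $\xi_k$ is $t_k$.

The open cone $\{X:e\cdot X<0,\ e'\cdot X<0\}$ contains $(3/4,1)$. Inside it, fix a closed disc $S$ of positive radius so close to the origin that

$$X_2\le\tfrac12,\qquad s_k\cdot X<\rho_k\kappa\qquad\big(X=(X_1,X_2)\in S,\ 1\le k\le N\big).\tag{3.13}$$

*Step 3. The set $C$, the operator $A$, and the orbit.* Fix $\zeta\in E^*$ linearly independent of $\eta$. For $0<\varepsilon<b$, define

$$L(t,t')=t\eta+\varepsilon t'\zeta,\qquad Qx=\big(\langle x-\bar x,\eta\rangle,\ 1+\varepsilon\langle x-\bar x,\zeta\rangle\big),\qquad\Psi(\xi)=J^{-1}(J\bar x+L\xi).$$

The affine mapping $Q:E\to\mathbb R^2$ is surjective, and $\xi\cdot(Qx-Qx')=\langle x-x',L\xi\rangle$. Since $J^{-1}$ is Lipschitz continuous,

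$$Q\Psi(\xi)\to(h(t),1)\quad\text{as }\varepsilon\to0\text{ and }\xi\to(t,t').\tag{3.14}$$

Writing $t_+=\max\{t,0\}$, put

$$f(x)=\frac\gamma b(e\cdot Qx)_+^2,\qquad Ax=\nabla f(x)=\frac{2\gamma}b(e\cdot Qx)_+\,Le.$$

Let $\lambda_1=b$ and $\lambda_2=\dots=\lambda_N=\varepsilon$, and define

$$\begin{gathered}x_k=\Psi(\xi_k),\qquad w_k=\Psi(\pi_k),\qquad W_k=Qw_k,\\ y_1=\Psi(-\gamma e-\nu e'),\qquad y_k=J^{-1}(Jx_k-\varepsilon Ax_k)\quad(2\le k\le N).\end{gathered}$$

In particular, $x_1=x_{N+1}=\bar x$. By (3.11),

$$Jy_k-Jw_k=L\tilde s_k,\tag{3.15}$$

where $\tilde s_1=s_1$, and $\tilde s_k=s_k-(2\varepsilon\gamma/b)(e\cdot Qx_k)_+\,e$ for $k\ge2$. Finally, let $C=Q^{-1}(\widehat C)$, where $\widehat C=\{X:e'\cdot X\le e'\cdot Qy_1\}$ in Case I and $\widehat C=\mathbb R^2$ in Case II.

We claim that the following statements hold for all sufficiently small $\varepsilon$.

(i) $A$ is $\alpha$-inverse-strongly-monotone on $E$.

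(ii) The interior of $\widehat C$ contains $S$, all $Qx_k$, all $W_k$, and $Qy_2,\dots,Qy_N$. No $Qx_k$ lies in $S$.

(iii) $\tilde s_k\cdot(W_k-X)>0$ for all $k$ and all $X\in S\cup\{W_j:j>k\}$.

(iv) $(\tilde s_k-\tilde s_j)\cdot(W_k-W_j)>0$ for $j\ne k$.

Statement (i) follows from Lemma 2.6, because $\|Le\|^2\to\mu$ and $2\gamma\mu\alpha<b$.

For (ii) in Case I, the first coordinate of $-\gamma e-\nu e'$ is $1$, so $e'\cdot Qy_1\to0$ by (3.14). Each listed point tends to some $(h(t),1)$ with $t\le\omega<1$, and $e'\cdot(h(t),1)<0$ for such $t$. Also $e'\cdot X<0$ on the compact set $S$. In both cases the last part of (ii) follows from (3.13) and (3.14).

For (iii) and (iv), note that $\tilde s_k\to s_k$ and $W_k\to(h(\omega_k),1)$. Hence

$$\begin{gathered}\tilde s_k\cdot W_k\to\rho_k\kappa,\qquad\tilde s_k\cdot(W_k-W_j)\to\rho_k\big(h(\omega_k)-h(\omega_j)\big),\\(\tilde s_k-\tilde s_j)\cdot(W_k-W_j)\to(\rho_k-\rho_j)\big(h(\omega_k)-h(\omega_j)\big),\end{gathered}$$

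and (3.9) and (3.13) apply. This proves the claim.

Since $Qx_1=(0,1)$, we have $bAx_1=\gamma Le$. Therefore $Jx_1-bAx_1-Jy_1=\nu Le'\in N_C(y_1)$. By Lemma 2.1, (ii) and (3.12), we obtain

$$y_k=\Pi_CJ^{-1}(Jx_k-\lambda_kAx_k),\qquad x_{k+1}=\Pi_CJ^{-1}(\beta Jx_k+\theta Jw_k)\tag{3.16}$$

for $1\le k\le N$.

*Step 4. The operator $T$.* We need a maximal monotone operator $T$ and numbers $r_k>0$ such that

$$D(T)\subset C,\qquad T^{-1}0=Q^{-1}(S),\qquad L\tilde s_k\in r_kTw_k\quad(1\le k\le N).\tag{3.17}$$

By (iii) and compactness, there is $\delta>0$ such that each affine function $\ell_k(X)=\delta+\tilde s_k\cdot(X-W_k)$ is nonpositive on $S\cup\{W_j:j>k\}$. Choose $r_N,r_{N-1},\dots,r_1>0$, in this order, so small that

$$\frac\delta{r_k}\ge\operatorname{dist}(W_k,S),\qquad\frac\delta{r_k}\ge\frac{\ell_j(W_k)}{r_j}\quad(j>k).$$

The convex function

$$\hat g=\max\{\operatorname{dist}(\cdot,S),\ \ell_1/r_1,\ \dots,\ \ell_N/r_N\}$$

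is nonnegative and vanishes exactly on $S$. Since $\ell_j(W_k)\le0$ for $j<k$, the maximum at $W_k$ is attained by $\ell_k/r_k$. Hence $\tilde s_k/r_k\in\partial\hat g(W_k)$. Let $g=\hat g\circ Q$ on $C$ and $g=+\infty$ elsewhere. Then $T=\partial g$ satisfies (3.17).

For the version with $r_k\equiv1$, let $P_S$ be the Euclidean projection onto $S$. By (iii) and (iv), for small $\delta'>0$ the set

$$(S\times\{0\})\cup\big\{\big(W_k,\ \tilde s_k-\delta'(W_k-P_SW_k)\big):1\le k\le N\big\}$$

is monotone. Let $M$ be a maximal monotone extension of it in $\mathbb R^2\times\mathbb R^2$. By (ii) and Lemma 2.2, the operator $\widehat T=M+N_{\widehat C}+\delta'(I-P_S)$ is maximal monotone. It satisfies $\tilde s_k\in\widehat TW_k$ and $S\subset\widehat T^{-1}0$. If $0\in\widehat TX$, then monotonicity of $M+N_{\widehat C}$ between $X$ and $P_SX$ gives $-\delta'|X-P_SX|^2\ge0$. So $\widehat T^{-1}0=S$.

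The monotone operator $T=L\widehat TQ$ therefore satisfies (3.17) with $r_k=1$. To see that it is maximal, let $(x,x^*)$ be monotonically related to its graph. The operator $T$ is invariant under translation of its argument along $\ker\eta\cap\ker\zeta$. Hence $x^*$ vanishes on this subspace, that is, $x^*=L\xi$ for some $\xi$. Since $Q$ is surjective and $\widehat T$ is maximal, $\xi\in\widehat TQx$.

In either version, (3.15) and (3.17) give $w_k=J_{r_k}y_k$. Extend all the sequences with period $N$. By (3.16) they satisfy (1.3). Since $A$ vanishes on $Q^{-1}(S)\subset C$, we have $F=Q^{-1}(S)$. By (ii), no $x_n$ lies in $F$.

*Step 5. The generalized projections.* Suppose that $\Pi_Fx_1=\Pi_Fx_2=v$. Then $Jx_1-Jv$ and $Jx_2-Jv$ belong to $N_F(v)=LN_S(Qv)$, which is contained in a ray because $S$ is a disc. Their difference is $\pm L\xi_2\ne0$. Hence $Jv-Jx_1=\sigma L\xi_2$ for some real $\sigma$. Recalling that $x_1=\bar x$, we get

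$$\mu\|v-\bar x\|^2\le\langle v-\bar x,Jv-J\bar x\rangle=\sigma\,\xi_2\cdot\big(Qv-(0,1)\big)\le K_0\,\frac{\|v\|+\|\bar x\|}{\|L\xi_2\|}.$$

Here $K_0=\max_{X\in S}|\xi_2\cdot(X-(0,1))|$ does not depend on $\varepsilon$, and $L\xi_2\to\theta\omega\eta\ne0$. Thus $\|v-\bar x\|$ has a bound independent of small $\varepsilon$. On the other hand, $Qv\in S$ and (3.13) force $\|v-\bar x\|\ge1/(2\varepsilon\|\zeta\|)$. For small $\varepsilon$ this is a contradiction, so $\Pi_Fx_1\ne\Pi_Fx_2$. □

Combining Theorems 3.1–3.3, we obtain the exact bound.

**Corollary 3.4.** *Let $E$ be smooth and 2-uniformly convex with $\dim E\ge2$, and let $\beta\in[0,1)$ and $b>0$. The following are equivalent:*

1. *$b\le2\mu\alpha(1+2\beta)/(1+\beta)$;*
2. *$\{\Pi_Fx_n\}$ converges strongly for every $(\beta,b)$-orbit of every admissible triple.*

*If moreover $E$ is uniformly smooth, $J$ is weakly sequentially continuous and $\beta>0$, then they are also equivalent to:*

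3. *every $(\beta,b)$-orbit of every admissible triple converges weakly.*

*The equivalences remain true if only triples satisfying (1.4) are considered.*

The case $\mu=0$ of Theorem 3.3 shows that the convexity hypothesis of [4] is necessary as well.

**Corollary 3.5.** *Let $E$ be reflexive, strictly convex and smooth with $\dim E\ge2$. Then $E$ is 2-uniformly convex if and only if statement 2 of Corollary 3.4 holds for some $\beta\in[0,1)$ and some $b>0$.*

For $0<\beta<1$ we have $\Lambda(\beta)<\Lambda_0(\beta)$. Our last theorem in this section shows that, in a Hilbert space, constant steps in the gap between the two bounds always give convergence. The distance to a solution need no longer decrease, so the proof uses inequalities that link two consecutive iterations. Their weights were suggested by the multiplier method of Zames and Falb [17]; see also [18].

**Theorem 3.6.** *Let $E$ be a Hilbert space, and let $\alpha_n\equiv\beta\in(0,1)$ and $\lambda_n\equiv\lambda>0$ in (1.3).*

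1. *If $\lambda\le2\alpha(1+\beta)$ and $\liminf_nr_n>0$, then for every admissible triple $\{\Pi_Fx_n\}$ converges strongly, and $\{x_n\}$ converges weakly to the same limit.*
2. *If $\lambda>2\alpha(1+\beta)$ and $\dim E\ge2$, then some admissible triple has an unbounded orbit with $r_n\equiv1$.*

*Proof.* Put $\theta=1-\beta$ and $\ell=\lambda/(2\alpha)$. Since $w_n\in D(T)\subset C$, we have $x_{n+1}=\beta x_n+\theta w_n$.

(1) For $z,z'\in F$, adding the two variational inequalities gives $\alpha\|Az-Az'\|^2\le0$. So $A$ has a constant value $a^*$ on $F$, and $\langle z-z',a^*\rangle=0$. The following quantities therefore do not depend on $z\in F$:

$$\begin{gathered}p_n=\lambda(Ax_n-a^*),\qquad d_n=x_n-y_n,\qquad q_n=d_n-p_n,\qquad s_n=y_n-w_n,\\ e_n=y_{n+1}-w_n,\qquad\pi_n=\frac{p_{n+1}-\beta p_n}\theta,\qquad\psi_n=\lambda\langle y_n-z,a^*\rangle\ge0.\end{gathered}$$

Fix $z\in F$. With the quadratic form $B(x,p)=\langle x,p\rangle-\|p\|^2/(2\ell)$, put

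$$\begin{gathered}\sigma_n=B(x_n-z,p_n),\qquad\rho_n=B(x_{n+1}-x_n,\,p_{n+1}-p_n),\\\tau_n=\langle w_n-z,s_n\rangle,\qquad\kappa_n=\langle y_n-z,q_n\rangle-\psi_n.\end{gathered}$$

The first three are nonnegative by the assumptions on $A$ and $T$. Since $q_n-\lambda a^*\in N_C(y_n)$, we also have

$$\kappa_n\ge0,\qquad\langle y_{n+1}-z,q_n\rangle\le\kappa_n+\psi_{n+1}.\tag{3.18}$$

Every quadratic form satisfies $\theta B\big((U'-\beta U)/\theta\big)=B(U')-\beta B(U)+(\beta/\theta)B(U'-U)$. Taking $U=(x_n-z,p_n)$ and $U'=(x_{n+1}-z,p_{n+1})$, we get

$$\theta\langle w_n-z,\pi_n\rangle=\frac\theta{2\ell}\|\pi_n\|^2+\sigma_{n+1}-\beta\sigma_n+\frac\beta\theta\rho_n.\tag{3.19}$$

Because $y_n+q_n=x_n-p_n$, we have

$$y_{n+1}-z+q_{n+1}=\beta(y_n-z+q_n)+\theta(w_n-z-\pi_n).$$

Take the inner product of this equation with $2(y_{n+1}-z)$. Use (3.18), the relation $y_n-y_{n+1}=s_n-e_n$, and the identity $\|w_n-z\|^2=\|y_n-z\|^2-\|s_n\|^2-2\tau_n$. The result is

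$$\begin{aligned}\|y_{n+1}-z\|^2+2\kappa_{n+1}+2\theta\psi_{n+1}\le{}&\|y_n-z\|^2+2\beta\kappa_n-2\theta\tau_n\\&-\beta\|s_n-e_n\|^2-\theta\|s_n\|^2-\theta\|e_n\|^2\\&-2\theta\langle w_n-z,\pi_n\rangle-2\theta\langle e_n,\pi_n\rangle.\end{aligned}$$

Now insert (3.19) and the identity $\beta\|s-e\|^2+\theta\|s\|^2=\|s-\beta e\|^2+\beta\theta\|e\|^2$. For the nonnegative numbers $\Phi_n(z)=\|y_n-z\|^2+2\kappa_n+2\sigma_n$, we obtain

$$\begin{aligned}\Phi_n(z)-\Phi_{n+1}(z)\ge{}&2\theta(\kappa_n+\sigma_n+\tau_n+\psi_{n+1})+\frac{2\beta}\theta\rho_n+\|s_n-\beta e_n\|^2\\&+\frac\theta\ell\|\pi_n+\ell e_n\|^2+\theta(1+\beta-\ell)\|e_n\|^2.\end{aligned}\tag{3.20}$$

Since $\ell\le1+\beta$, each term on the right is nonnegative and so tends to zero. Also $\{y_n\}$ is bounded, and hence so are $\{w_n\}$ and $\{x_n\}$.

It follows that $\pi_n+(\ell/\beta)s_n\to0$, and so

$$\langle w_n-z,\pi_n\rangle=-(\ell/\beta)\tau_n+o(1)\to0.$$

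By (3.19), $\pi_n\to0$. Hence $e_n\to0$ and $s_n\to0$. The recursions $p_{n+1}=\beta p_n+\theta\pi_n$ and $d_{n+1}=\beta d_n+\beta s_n-e_n$ now give $p_n\to0$ and $d_n\to0$.

Expanding the definition of $\Phi_n$, we find

$$\Phi_n(z)-\|x_n-z\|^2=-\|d_n\|^2+2\langle d_n,p_n\rangle-\|p_n\|^2/\ell-2\psi_n,$$

which does not depend on $z$. For $u_n=\Pi_Fx_n$ and $k\ge n$, Lemma 2.1 and (3.20) therefore give

$$\|u_n-u_k\|^2\le\Phi_k(u_n)-\Phi_k(u_k)\le\Phi_n(u_n)-\Phi_k(u_k).$$

Thus $\{u_n\}$ converges strongly. Since $x_n-y_n\to0$ and $y_n-w_n\to0$, the last paragraph of the proof of Theorem 3.2 gives the weak convergence.

(2) We use multiplications by complex numbers, as in [8]. Identify a plane in $E$ with $\mathbb C$, and let $C=E$. On this plane put

$$Ax=\frac{i\varepsilon}{\alpha(1+i\varepsilon)}\,x,\qquad Tx=-2i(\ell-1)\varepsilon x,$$

and extend both operators linearly by zero on its orthogonal complement. Then $\langle x,Ax\rangle=\alpha\|Ax\|^2$ and $\langle x,Tx\rangle=0$, so the triple is admissible. With $r_n\equiv1$, each iteration multiplies a point of the plane by

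$$m=1-2\theta\,\frac{i\varepsilon+(\ell-1)\varepsilon^2}{1+i(3-2\ell)\varepsilon+2(\ell-1)\varepsilon^2}.$$

We have $|m|^2=1+4\theta(\ell-1-\beta)\varepsilon^2+O(\varepsilon^4)$, which exceeds $1$ for small $\varepsilon>0$. □

For example, take $\beta=1/2$ and $b=3\alpha$ in the Euclidean plane. Since $\Lambda(1/2)=8/3$, Theorem 3.3 gives a problem that cycles under the steps $b,\varepsilon,\dots,\varepsilon$. By Theorem 3.6, the same problem, with the same $r_n$, converges under every constant step in $(0,b]$.

## 4. Application

We now return to the special problems treated in [4, Section 4], beginning with convex minimization. Let $f$ be a Fréchet differentiable convex function on $E$ with $1/\alpha$-Lipschitz gradient. Let $g$ be a proper lower semicontinuous convex function whose domain lies in the closed convex set $C$. Suppose that $F=\arg\min_Cf\cap\arg\min g$ is nonempty. For $A=\nabla f|_C$, $T=\partial g$ and $\alpha_n\equiv\beta$, the scheme becomes

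$$\begin{aligned}y_n&=\Pi_CJ^{-1}\big(Jx_n-\lambda_n\nabla f(x_n)\big),\\ w_n&=\arg\min_w\Big\{g(w)+\frac{\phi(w,y_n)}{2r_n}\Big\},\\ x_{n+1}&=\Pi_CJ^{-1}\big(\beta Jx_n+(1-\beta)Jw_n\big).\end{aligned}\tag{4.1}$$

The variational structure does not permit longer steps.

**Theorem 4.1.** *Let $E$ be smooth and 2-uniformly convex with $\dim E\ge2$, and let $\beta\in[0,1)$ and $b>0$. Then $\{\Pi_Fx_n\}$ converges strongly for all such $C,f,g$ and all $(\beta,b)$-orbits of (4.1) if and only if $b\le\Lambda(\beta)\mu\alpha$. If $E$ is uniformly smooth, $J$ is weakly sequentially continuous and $\beta>0$, the same inequality characterizes weak convergence of all these orbits.*

*Proof.* By the theorem of Baillon and Haddad [19], a $1/\alpha$-Lipschitz gradient of a convex function on $E$ is $\alpha$-inverse-strongly-monotone. So Theorems 3.1 and 3.2 give sufficiency. The example with properties 1–4 of Theorem 3.3 has the form (4.1), which gives necessity. □

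For the problem of a common zero, considered in [4, Theorem 4.4], the exact bound is different.

**Theorem 4.2.** *Let $E$ be smooth and 2-uniformly convex with $\dim E\ge2$, and let $\beta\in[0,1)$ and $b>0$. Consider the admissible triples with $C=E$, for which $F=A^{-1}0\cap T^{-1}0$. Then $\{\Pi_Fx_n\}$ converges strongly for all their $(\beta,b)$-orbits if and only if $b\le2\mu\alpha(1+\beta)$. If $E$ is uniformly smooth, $J$ is weakly sequentially continuous and $\beta>0$, the same inequality characterizes weak convergence of all these orbits.*

*Proof.* Use case (b) of Theorems 3.1 and 3.2, and the last assertion of Theorem 3.3. □

**Corollary 4.3.** *Let $E$ be an $L^p$ space of dimension at least two, and let $\beta\in[0,1)$ and $b>0$. If $1<p\le2$, then $\{\Pi_Fx_n\}$ converges strongly for all $(\beta,b)$-orbits of all admissible triples exactly when*

$$b\le2(p-1)\alpha\,\frac{1+2\beta}{1+\beta}.$$

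*For the triples with $C=E$, the exact condition is $b\le2(p-1)\alpha(1+\beta)$. If $2<p<\infty$, no $b>0$ suffices in either setting.*

*Proof.* Insert the values of $\mu$ from Section 2 into Corollary 3.4, Theorem 4.2 and Theorem 3.3. □

Finally, let $C$ be a closed convex cone. Then $VI(C,A)$ is the solution set of the complementarity problem: find $u\in C$ with $\langle u,Au\rangle=0$ and $\langle y,Au\rangle\ge0$ for all $y\in C$. This is the setting of [4, Theorem 4.6]. Here we obtain the exact bound in Hilbert spaces.

**Theorem 4.4.** *Let $E$ be a Hilbert space with $\dim E\ge2$, and let $\beta\in(0,1)$ and $b>0$. All $(\beta,b)$-orbits of all admissible triples in which $C$ is a cone converge weakly if and only if $b\le2\alpha(1+2\beta)/(1+\beta)$.*

*Proof.* Sufficiency follows from Theorem 3.2. In a Hilbert space, (1.3) commutes with translations. The set $C$ in Theorem 3.3 is a half-space or the whole space, so a translation turns it into a cone. □
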